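\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}

\title{Gauged Neural Networks:\\ The Optimal Termwise Comparison of U(1) with Z(2)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fujita and Matsui found in mean-field theory that a gauged neural network orders less easily with $U(1)$ variables than with $Z(2)$ variables. We determine how far this can be turned into an exact inequality. For nonnegative couplings, which may vary from term to term, we ask for the least function $g$ with $g(0)=0$ such that all $U(1)$ correlations at couplings $K$ are bounded by the $Z(2)$ correlations at couplings $g(K)$. For plane rotors on any graph, for pure gauge theory in three dimensions, and for the gauge-Higgs model in two dimensions, the answer is given by $\tanh g(K)=I_1(K)/I_0(K)$. This is the optimal form of the Aizenman--Simon inequality, in which $g(K)=K/2$; the new function grows only as $\frac12\ln 4K$. It raises their bound on the Kosterlitz--Thouless coupling of the square lattice from $0.881$ to $0.911$, and it bounds the ground-state correlations of quantum rotors by those of the transverse-field Ising model. For the full network, for the gauge-Higgs model in $d\ge3$, and for pure gauge theory in $d\ge4$, examples with non-uniform couplings show that the answer is $g(K)=K$.
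\end{abstract}

\section{Introduction}
\label{sec:intro}

Spin systems have served as models of memory since the work of Hopfield \cite{hopfield}. In the gauged network of Refs.~\cite{matsui,kms}, the synapses are dynamical as well as the neurons, and both take values in $Z(2)$. Fujita and Matsui \cite{fm} replaced $Z(2)$ by $U(1)$ in order to describe quantum phases. They superposed the mean-field phase diagrams of the two models, found the disordered region to be larger for $U(1)$, and concluded that quantum effects hinder learning and recalling. It is natural to ask how much of this survives without approximation.

Two exact comparisons are classical. Ginibre's inequality \cite{ginibre} bounds a ferromagnetic $U(1)$ model by the $Z(2)$ model with the \emph{same} couplings. (Mack and Petkova \cite{mp} proved a bound of this kind for $SU(2)$ gauge theory.) For pair interactions, Aizenman and Simon \cite{as} gained a factor of two: rotors with couplings $K$ are bounded by Ising spins with couplings $K/2$. This is still the standard comparison; see the review \cite{blu} and the recent extension to nematic couplings \cite{plaga}. It can be derived by restricting $U(1)$ to $Z(4)$ and writing a $Z(4)$ spin as two Ising spins. The last step has a counterpart for gauge fields \cite{gln}. A related idea, for interfaces, is van Beijeren's comparison with a single Ising layer \cite{vb}.

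A single bond shows how much room is left. Its correlation is $I_1(K)/I_0(K)$ for $U(1)$, where $I_n$ is the modified Bessel function, and $\tanh K$ for $Z(2)$. Hence the $Z(2)$ coupling can never be taken below
\begin{equation}
f(K)\equiv\operatorname{artanh}\frac{I_1(K)}{I_0(K)}=
\begin{cases}
K/2-K^3/48+O(K^5), & K\to0,\\
\frac12\ln 4K+O(1/K), & K\to\infty .
\end{cases}
\label{f}
\end{equation}

In this paper we prove that $f(K)$ is sufficient for every network that is \emph{orientable}, in a sense defined below. All graphs are orientable, and so is pure gauge theory in a three-dimensional box. For the non-orientable gauged networks we prove that Ginibre's bound admits no termwise improvement, if non-uniform couplings are allowed.

Our proof does not pass through a subgroup of $U(1)$. It adds the integer currents of one model to the binary currents of the other, and thereby reduces the comparison to a count of lattice points in a box. The counting lemma needed at that point is due to Leake and Mohammadi Yekta \cite{lmy}. We include a short proof of it.

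The paper is organized as follows. Sect.~\ref{sec:model} defines the models and states the two theorems. Sect.~\ref{sec:effects} proves them. Sect.~\ref{sec:phase} draws consequences for the phase structure, and Sect.~\ref{sec:discussion} discusses what remains open.

\section{$U(1)$ and $Z(2)$ Gauge Models}
\label{sec:model}

We first write the two models in a common form. We then introduce orientability and state the results.

\subsection{Gauge-Invariant Variables}

Take a box in $\Z^d$ with free boundary conditions and all sides of length at least $2$. The model of Ref.~\cite{fm} has a neuron $S_x\in U(1)$ on each site and a synapse $J_{x\mu}\in U(1)$ on each link $l=(x,x+\mu)$. Put $e^{i\theta_l}=\bar S_{x+\mu}J_{x\mu}S_x$. These angles are gauge invariant, and they are independent and uniform under the Haar measure. Let $\theta(\gamma)$ denote their oriented sum along a path $\gamma$. The energy is
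\begin{equation}
E=-c_1\sum_{l}\cos\theta_l-c_2\sum_{P}\cos\theta(\partial P)-c_3\sum_{\gamma}\cos\theta(\gamma),
\label{energy}
\end{equation}
where $P$ runs over plaquettes and $\gamma$ over \emph{bypaths}, that is, paths along three sides of a plaquette. The $Z(2)$ model has the same energy with $\theta_l\in\{0,\pi\}$.

More generally, a \emph{network} consists of a finite set $L$ of angles, a finite nonempty set $A$ of terms, and a nonzero vector $q_a\in\Z^L$ for each $a\in A$. We write $Q$ for the matrix with columns $q_a$. Given couplings $K_a\ge0$, the Boltzmann weight is
\begin{equation}
\exp\Big(\sum_{a\in A}K_a\cos(q_a\cdot\theta)\Big).
\label{weight}
\end{equation}
For $m\in\Z^L$, let $G_U(m;K)$ be the average of $\cos(m\cdot\theta)$ with this weight over $\theta\in[0,2\pi)^L$. Let $G_Z(m;K)$ be the average over $\theta\in\{0,\pi\}^L$.

The energy (\ref{energy}) is the case in which $K_a$ equals $\beta c_1$, $\beta c_2$ or $\beta c_3$, according to the type of the term. The averages then include all Wilson loops and lines. If the $c_1$ terms are present, $Q$ has the form
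\begin{equation}
Q=(\,\mathbf 1\mid B\,),\qquad B_{la}\in\{0,\pm1\},
\label{standard}
\end{equation}
with $\mathbf 1$ the identity matrix. Another case is that of neurons on a graph with all synapses equal to $1$. Here $L$ is the set of vertices, and $q_a=\delta_x-\delta_y$ for an edge $a=xy$. The two models are then the plane rotor (XY) model and the Ising model.

\subsection{Orientability}
\label{ssec:orient}

A \emph{cycle} is a vector $r\in\{0,1\}^A$ with $Qr\equiv0\pmod 2$. An \emph{orientation} of $r$ is a vector $\epsilon\in\{0,\pm1\}^A$ with
\begin{equation}
|\epsilon_a|=r_a\quad\text{for all }a,\qquad Q\epsilon=0 .
\end{equation}
We call the network \emph{orientable} if every cycle has an orientation. This property is preserved when terms are deleted. There are three basic examples.

\medskip\noindent
{\bf (I) Neurons on any graph.} A cycle is a subgraph with even degrees. Split it into edge-disjoint circuits and orient each of them.

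\medskip\noindent
{\bf (II) The $c_2$ terms alone, $d=3$.} A cycle is a set of plaquettes that is closed mod $2$. Since the box is contractible, it is the boundary mod $2$ of a set of unit cubes. Orient each plaquette by the normal pointing out of this set. The result is the integer boundary of the set of cubes, so its own boundary vanishes.

\medskip\noindent
{\bf (III) The $c_1$ and $c_2$ terms, $d=2$.} A cycle is a set of plaquettes together with the links that lie in exactly one of them. Orient the plaquettes counterclockwise. Shared links cancel, and the sign of each remaining link term can be chosen to cancel its link.

\subsection{Comparison Functions}

A function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ is a \emph{comparison function} for a network if
\begin{equation}
G_U(m;K)\le G_Z(m;g(K))\qquad\text{for all }m\in\Z^L,\ K\in[0,\infty)^A,
\label{comparison}
\end{equation}
where $g$ acts on each coupling separately. A smaller $g$ guarantees a greater weakening.

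\begin{theorem}
\label{thm:orientable}
For every orientable network, the function $f$ of (\ref{f}) is a comparison function, and every comparison function satisfies $g\ge f$.
\end{theorem}

\begin{theorem}
\label{thm:nonorientable}
For every non-orientable network of the form (\ref{standard}), $g(K)=K$ is a comparison function, and every comparison function satisfies $g(K)\ge K$ for all $K$.
\end{theorem}

Thus there is no intermediate case among networks of the form (\ref{standard}). Together with the examples in Sect.~\ref{ssec:examples}, the theorems give Table~1.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
terms present & dimension & least $g(K)$\\ \hline
neurons on a graph & any graph & $f(K)$\\ \hline
$c_2$ & $d=2,3$ & $f(K)$\\
 & $d\ge4$ & $K$\\ \hline
$c_1,c_2$ & $d=2$ & $f(K)$\\
 & $d\ge3$ & $K$\\ \hline
$c_1,c_3$, with or without $c_2$ & $d\ge2$ & $K$\\ \hline
\end{tabular}

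\vspace{0.3cm}
Table 1. The least comparison function. Couplings may vary from term to term.
\end{center}

\section{Quantum Effects}
\label{sec:effects}

\subsection{Currents}

We use the character expansions
\begin{align}
e^{K\cos x}&=I_0(K)\sum_{n\in\Z}u(n)e^{inx}, & u(n)&=I_n(K)/I_0(K),\nonumber\\
e^{K'\cos x}&=\cosh K'\,(1+te^{ix}), & t&=\tanh K' ,
\end{align}
the second for $x\in\{0,\pi\}$. Insert them for every term, with couplings $K_a$ and $K'_a$, and integrate or sum over $\theta$. This gives
\begin{equation}
G_U(m;K)=\frac{X(m)}{X(0)},\qquad G_Z(m;K')=\frac{Y(m)}{Y(0)},
\end{equation}
where
\begin{equation}
X(m)=\sum_{\substack{n\in\Z^A\\ Qn=m}}\prod_a u_a(n_a),\qquad
Y(m)=\sum_{\substack{r\in\{0,1\}^A\\ Qr\equiv m}}\prod_a t_a^{\,r_a}.
\label{XY}
\end{equation}
All congruences are mod $2$, and $0^0=1$. We shall prove a statement that is not restricted to Bessel weights.

\begin{proposition}
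\label{prop:main}
Let the network be orientable. For each $a$, let $0\le t_a<1$, and let $u_a:\Z\to[0,\infty)$ be even, with $u_a(0)=1$ and
\begin{equation}
u_a(n+1)\le t_a\,u_a(n)\qquad(n\ge0).
\label{ratio}
\end{equation}
Then $X(m)/X(0)\le Y(m)/Y(0)$ for every $m\in\Z^L$.
\end{proposition}

The sums converge because $u_a(n)\le t_a^{|n|}$, and $X(0),Y(0)\ge1$. The Villain weights $u_a(n)=t_a^{n^2}$ satisfy (\ref{ratio}), so the proposition also covers the Villain action.

\subsection{Currents in a Box}

For integer vectors $b^-\le b^+$, consider the box $D=\{n\in\Z^A: b^-\le n\le b^+\}$. Call it \emph{balanced} if $Q(b^-+b^+)=0$, and put
\begin{equation}
N_D(m)=\#\{n\in D: Qn=m\}.
\end{equation}
For unimodular matrices, the next statement is contained in Lemma~3.3 of Ref.~\cite{lmy}, whose method extends an argument for graph orientations \cite{ci}. Our proof is a variant of the same squaring argument, which in the continuum goes back to Brascamp and Lieb \cite{bl}.

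\begin{lemma}
\label{lem:box}
If the network is orientable and $D$ is balanced, then $N_D(m)\le N_D(0)$ for all $m$.
\end{lemma}

\begin{proof}
We first establish two facts about an arbitrary balanced box. Put $z=b^-+b^+$. Since $Qz=0$, the reduction of $z$ mod $2$ is a cycle. Let $\epsilon$ be an orientation of it. Then $n=(z+\epsilon)/2$ is an integer vector with $Qn=0$. Each $n_a$ is the midpoint of $[b_a^-,b_a^+]$, rounded up or down if necessary, so $n\in D$. Hence
\begin{equation}
N_D(0)\ge1 .
\label{nonempty}
\end{equation}

Next, the reflection $n\mapsto z-n$ shows that $N_D(m)=N_D(-m)$. So $N_D(m)^2$ counts the pairs $n,n'\in D$ with $Qn=m$ and $Qn'=-m$. Sorting these pairs by $y=n+n'$, we get
\begin{equation}
N_D(m)^2=\sum_{y\in\Z^A:\ Qy=0}N_{D\cap(y-D)}(m).
\label{square}
\end{equation}
If $D\cap(y-D)$ is nonempty, it is a box with corners $\max(b^-,y-b^+)$ and $\min(b^+,y-b^-)$. These add up to $y$, so this box is again balanced.

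Now fix $m$ and $D$. Let $\rho$ be the maximum of $N_{D'}(m)/N_{D'}(0)$ over the finitely many balanced boxes $D'\subseteq D$. It is finite by (\ref{nonempty}). Apply (\ref{square}) to a maximizing $D'$, first with $m$ and then with $0$:
\[
\rho^2N_{D'}(0)^2=N_{D'}(m)^2\le\rho\sum_{Qy=0}N_{D'\cap(y-D')}(0)=\rho\,N_{D'}(0)^2 .
\]
Thus $\rho\le1$.
\end{proof}

\subsection{Orientable Networks}

We combine one current from each model, in the spirit of the switching of two Ising currents \cite{ghs}.

\begin{proof}[Proof of Proposition \ref{prop:main}]
Write $[k]\in\{0,1\}$ for the parity of $k$, componentwise for vectors. For $s\in\{0,1\}^A$ define
\begin{equation}
w_a^s(k)=u_a(k)\,t_a^{[k+s_a]},\qquad
W_s(m)=\sum_{Qn=m}\prod_a w_a^s(n_a).
\end{equation}
The product $X(m)Y(0)$ is a sum over pairs $(n,r)$ with $Qn=m$ and $Qr\equiv0$. The product $X(0)Y(m)$ is a sum over pairs with $Qn=0$ and $Qr\equiv m$. In both, replace $r$ by $s=[n+r]$, so that $r=[n+s]$. In both cases the condition on $r$ becomes $Qs\equiv m$. Therefore
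\begin{equation}
X(0)Y(m)-X(m)Y(0)=\sum_{s:\ Qs\equiv m}\big(W_s(0)-W_s(m)\big).
\label{switch}
\end{equation}

Each $w_a^s$ is even and tends to zero at infinity. For $k\ge0$, condition (\ref{ratio}) gives
\begin{equation}
w_a^s(k+1)\le u_a(k+1)\le t_a u_a(k)\le w_a^s(k).
\end{equation}
So the numbers $\lambda_a^s(k)=w_a^s(k)-w_a^s(k+1)$ are nonnegative, and $w_a^s(j)=\sum_{k\ge|j|}\lambda_a^s(k)$. Inserting this in $W_s$, we find
\begin{equation}
W_s(m)=\sum_{k\in\Z_{\ge0}^A}\Big(\prod_a\lambda_a^s(k_a)\Big)N_{D_k}(m),\qquad D_k=\{n:-k\le n\le k\}.
\end{equation}
Every $D_k$ is balanced, so Lemma~\ref{lem:box} gives $W_s(m)\le W_s(0)$. Hence (\ref{switch}) is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:orientable}]
For $K>0$, the sequence $e^{-K}I_n(K)$ is the law of the difference of two independent Poisson variables of mean $K/2$. As a convolution of log-concave sequences it is log-concave in $n$. (This is the Tur\'an inequality for $I_n$.) Hence
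\begin{equation}
\frac{I_{n+1}(K)}{I_n(K)}\le\frac{I_1(K)}{I_0(K)}=\tanh f(K)\qquad(n\ge0).
\label{turan}
\end{equation}
So (\ref{ratio}) holds with $t_a=\tanh f(K_a)$, trivially also when $K_a=0$. Proposition~\ref{prop:main} now gives (\ref{comparison}) for $g=f$.

Conversely, let $g$ be a comparison function. Give one term $a$ the coupling $K$, give all others $0$, and take $m=q_a$. We have $q_a\not\equiv0$, since otherwise the single term $a$ would be a cycle with no orientation. Then (\ref{comparison}) reads $I_1(K)/I_0(K)\le\tanh g(K)$.
\end{proof}

Let us check that this improves on $K/2$ at every coupling. The derivative of $t(K)=I_1(K)/I_0(K)$ is the variance of $\cos x$ on a single bond, so $t'=\frac12(1+u(2))-t^2>0$. By (\ref{turan}), $u(2)\le t^2$. Thus $0<f'=t'/(1-t^2)\le\frac12$. With the expansion (\ref{f}) at small $K$, this gives
\begin{equation}
f(K)<K/2\qquad(K>0).
\label{half}
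\end{equation}

\subsection{Non-Orientable Networks}
\label{ssec:examples}

We need two known results.

(i) Ginibre's inequality \cite{ginibre} says that, for any network, $G_U$ and $G_Z$ are nondecreasing in each coupling $K_a\ge0$.

(ii) For a matrix $B$ with entries in $\{0,\pm1\}$, the following are equivalent by theorems of Ghouila-Houri and Gomory \cite[Theorem 19.3]{schrijver}: $B$ is totally unimodular; every set of columns has a signed sum with entries in $\{0,\pm1\}$; no square submatrix has determinant $\pm2$.

\begin{proof}[Proof of Theorem \ref{thm:nonorientable}]
Add $\lambda\sum_l\cos2\theta_l$ to the exponent in (\ref{weight}) and let $\lambda\to\infty$. The $U(1)$ model tends to the $Z(2)$ model, so (i) gives Ginibre's bound $G_U(m;K)\le G_Z(m;K)$.

For the converse, suppose first that $B$ were totally unimodular. Given a cycle, (ii) would supply signs $\epsilon'$ for its columns in $B$ with $B\epsilon'\in\{0,\pm1\}^L$, and $(-B\epsilon',\epsilon')$ would be an orientation. Since the network is not orientable, $B$ therefore has a square submatrix $B_{RC}$ of determinant $\pm2$, with row set $R$ and column set $C$.

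Put a coupling $\lambda$ on the terms in $C$ and on the terms $\cos\theta_l$ with $l\notin R$. The weight is maximal exactly on the subgroup of the torus given by
\begin{equation}
\theta_l=0\quad(l\notin R),\qquad B_{RC}^{\mathsf T}\,\theta_R\in2\pi\Z^C .
\end{equation}
This subgroup has $|\det B_{RC}|=2$ elements, say $0$ and $\theta^*$. Since $2\theta^*=0$, we have $\theta^*\in\{0,\pi\}^L$. Choose $l\in R$ with $\theta_l^*=\pi$.

The shift by $\theta^*$ preserves the weight and reverses $\cos\theta_l$. So in the $Z(2)$ model $\cos\theta_l$ is a fair sign, whatever the value of the coupling. In the $U(1)$ model it converges in law to a fair sign as $\lambda\to\infty$. Now also give the term $\cos\theta_l$ a coupling $K$, and leave all other couplings at $0$. For $m=\delta_l$, the left side of (\ref{comparison}) tends to $\tanh K$, while the right side equals $\tanh g(K)$. Hence $g(K)\ge K$.
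\end{proof}

It remains to establish the entries $K$ in Table~1.

\medskip\noindent
{\bf (IV) The $c_1$ and $c_3$ terms, $d\ge2$.} Let $\theta_1,\dots,\theta_4$ be the angles on one plaquette, oriented cyclically. The four terms with arguments
\begin{equation}
\theta_2+\theta_3+\theta_4,\qquad\theta_1+\theta_3+\theta_4,\qquad\theta_1+\theta_2+\theta_4,\qquad\theta_4
\label{gadget}
\end{equation}
form a cycle. To cancel $\theta_1,\theta_2,\theta_3$, the first three terms would need pairwise opposite signs, which is impossible. So Theorem~\ref{thm:nonorientable} applies.

\medskip\noindent
{\bf (V) The $c_1$ and $c_2$ terms, $d\ge3$.} M\"obius strips are a known obstruction to total unimodularity \cite{dhk}. One is formed by the plaquettes
\[
\begin{array}{ll}
P_1=[0,1]\times[0,1]\times\{0\}, & P_2=[0,1]\times\{1\}\times[0,1],\\
P_3=[0,1]\times[1,2]\times\{1\}, & P_4=[1,2]\times[1,2]\times\{1\},\\
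P_5=\{2\}\times[1,2]\times[0,1], & P_6=[1,2]\times[1,2]\times\{0\},\\
P_7=[1,2]\times[0,1]\times\{0\}. &
\end{array}
\]
Cyclically consecutive plaquettes share a link that lies in no other $P_i$. The seven plaquettes, together with the links of their boundary mod $2$, form a cycle. An orientation must cancel the seven shared links. If $P_1$ has normal $e_3$, this forces on $P_2,\dots,P_7$ the normals $-e_2,\,e_3,\,e_3,\,e_1,\,-e_3,\,-e_3$, and then the normal $-e_3$ on $P_1$. So there is no orientation, and Theorem~\ref{thm:nonorientable} applies.

\medskip\noindent
{\bf (VI) The $c_2$ terms alone, $d\ge4$.} Keep only the plaquettes of a sub-box $\Lambda\times\{0,1\}$ with $\Lambda$ three-dimensional, and send the couplings in $\Lambda\times\{0\}$ to infinity. That layer becomes flat and can be gauged to $1$. The links in the fourth direction then act as neurons, and the plaquettes containing them act as $c_1$ terms. What remains is the three-dimensional network (V). On the $Z(2)$ side, (i) allows us to raise the couplings of the same layer to infinity. So a comparison function for (VI) is also one for (V), and it satisfies $g(K)\ge K$. Ginibre's bound holds for every network, so $g(K)=K$ is attained.

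\section{Phase Structure}
\label{sec:phase}

\subsection{Critical Couplings}

On an infinite, connected, locally finite graph with uniform coupling $K$, define the two-point functions as increasing limits over finite subgraphs. Let $K_c^U$ and $K_c^Z$ be the suprema of the couplings at which they are summable.

\begin{corollary}
\label{cor:critical}
On every such graph, $f(K_c^U)\ge K_c^Z$, with $f(\infty)=\infty$. Equality holds on trees. If $0<K_c^Z<\infty$, then $K_c^U>2K_c^Z$.
\end{corollary}

\begin{proof}
The inequalities follow from Theorem~\ref{thm:orientable}, example (I) and (\ref{half}). On a tree, the rotor correlation at $K$ and the Ising correlation at $f(K)$ both equal $(I_1(K)/I_0(K))^{\operatorname{dist}(x,y)}$.
\end{proof}

On the square lattice $\tanh K_c^Z=\sqrt2-1$, and Ising correlations decay exponentially below this coupling \cite{abf}. Rotor correlations therefore decay exponentially whenever
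\begin{equation}
I_1(K)/I_0(K)<\sqrt2-1,\qquad\text{in particular for }K\le0.911 .
\end{equation}
The bound of Ref.~\cite{as} is $0.881$. On the honeycomb lattice, where $\tanh K_c^Z=1/\sqrt3$, the bound rises from $1.317$ to $1.426$. For a given lattice, larger values can in principle be certified by finite-volume computation \cite{lieb}.

The gain is much greater on sparse networks. Keep each link of $\Z^d$, $d\ge2$, independently with probability $p$ above the percolation threshold $p_c$. Define $K_c^U(p)$ from the disorder-averaged two-point function.

By the random-cluster representation \cite{grimmett}, an Ising correlation at coupling $K'$ is at most the connection probability for independent edges of density $1-e^{-2K'}$. The averaged rotor correlation is thus at most the connection probability at density $p(1-e^{-2f(K)})$. This is summable when the density is below $p_c$ \cite{ab}. Hence
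\begin{equation}
f(K_c^U(p))\ge\frac12\ln\frac{p}{p-p_c},\qquad\text{so}\qquad
K_c^U(p)\ge\frac{p_c-o(1)}{4(p-p_c)}\quad(p\downarrow p_c).
\end{equation}
The same argument with $K/2$ in place of $f$ gives only a logarithmic divergence.

For pure gauge theory in $d=3$, example (II) bounds every $U(1)$ Wilson loop at $\beta c_2=K$ by the $Z(2)$ loop at $f(K)$. The $U(1)$ string tension at $K$ is therefore at least the $Z(2)$ string tension at $f(K)$. This is informative only while the $Z(2)$ model confines. For the area law at large $K$, see Refs.~\cite{gm,tomar}.

\subsection{Recalling}

Suppose that the synapses are held fixed while the neurons recall. We then obtain a bound for the full energy (\ref{energy}), with couplings of either sign.

We use the inequality of Messager, Miracle-Sol\'e and Pfister \cite{mmp}. It states that if each term of (\ref{weight}) is changed to $K_a\cos(q_a\cdot\theta-\alpha_a)$, with arbitrary phases $\alpha_a$, then $|\langle e^{im\cdot\theta}\rangle|\le G_U(m;K)$.

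\begin{corollary}
Let $c_1,c_2,c_3$ be real, and put $K=\beta(|c_1|+2(d-1)|c_3|)$. For every fixed configuration $J$ of $U(1)$ synapses, the thermal average over the neurons satisfies
\[
|\langle\bar S_yS_x\rangle_J|\le\langle\sigma_x\sigma_y\rangle_{f(K)},
\]
where the right side refers to the nearest-neighbor Ising ferromagnet with coupling $f(K)$ in the same box.
\end{corollary}

\begin{proof}
Each link has at most $2(d-1)$ bypaths. Up to a constant, $-\beta E$ therefore equals $\sum_{x\mu}\operatorname{Re}(\bar S_{x+\mu}h_{x\mu}S_x)$ with $|h_{x\mu}|\le K$. Remove the phases of $h_{x\mu}$ by the quoted inequality, raise each $|h_{x\mu}|$ to $K$ by Ginibre's inequality, and apply Theorem~\ref{thm:orientable}.
\end{proof}

For $c_1,c_3\ge0$, a $Z(2)$ network that has stored a pattern $\xi$ as $J_{x\mu}=\xi_{x+\mu}\xi_x$ is equivalent to the Ising ferromagnet with bulk coupling $K$. It orders along $\xi$ for $K>K_c^Z$. The $U(1)$ network has exponentially decaying correlations for all $K<f^{-1}(K_c^Z)$, whatever its synapses have learned.

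\subsection{Ground States}

Because $f$ grows logarithmically, the comparison survives the limit of continuous imaginary time. For $\Delta_l>0$ and $K_a\ge0$, consider
\begin{align}
H_U&=-\sum_l\Delta_l\frac{\partial^2}{\partial\theta_l^2}-\sum_aK_a\cos(q_a\cdot\theta),\nonumber\\
H_Z&=-\sum_l\frac{\Delta_l}{2}\sigma_l^x-\sum_a\frac{K_a}{2}\prod_l(\sigma_l^z)^{q_{a,l}} .
\end{align}
In both models an isolated variable has the excitation gap $\Delta_l$. On a graph, these are the quantum rotor model and the transverse-field Ising model. For the plaquettes of a two-dimensional box, they are the Hamiltonian $U(1)$ and $Z(2)$ gauge theories.

\begin{corollary}
In these two cases, the ground states satisfy
\[
\langle\cos(m\cdot\theta)\rangle_{H_U}\le\Big\langle\prod_l(\sigma_l^z)^{m_l}\Big\rangle_{H_Z}\qquad\text{for all }m\in\Z^L .
\]
\end{corollary}

\begin{proof}
Write either Hamiltonian as $T+V$, where $T$ is the sum over $l$. Let $\Omega$ be the constant function of $\theta$, or of $\sigma^z$. Put $\psi=(e^{-\eta T}e^{-\eta V})^M\Omega$ with $\eta=\tau/M$. The normalized expectation in $\psi$ is a ratio of the sums (\ref{XY}) for a network with $2M+1$ time slices and free ends.

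A term joining two slices has $u(n)=e^{-\eta\Delta_ln^2}$ for $H_U$ and $t=e^{-\eta\Delta_l}$ for $H_Z$. A term within a slice has $u(n)=I_n(\eta K_a)/I_0(\eta K_a)$ and $t=\tanh(\eta K_a/2)$. Both satisfy (\ref{ratio}), the second by (\ref{turan}) and (\ref{half}).

In the first case this network is a graph. In the second case its terms are plaquettes of a three-dimensional box, with the rows of $Q$ belonging to time-like links deleted. Those links form a forest, which supports no nonzero closed chain. So the deletion does not change the kernel of $Q$, either over $\Z$ or mod $2$, and the network is orientable by (II).

Proposition~\ref{prop:main} now compares the two expectations in $\psi$. As $M\to\infty$, $\psi\to e^{-\tau H}\Omega$ by Trotter's formula. Each $H$ has discrete spectrum and a unique positive ground state, which overlaps $\Omega$. Letting $\tau\to\infty$ completes the proof.
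\end{proof}

The function $K/2$ gives nothing in this limit. It turns a time-like rotor coupling of order $1/\eta$ into an Ising coupling of the same order, which corresponds to a vanishing transverse field.

\subsection{A Network without Weakening}

The obstruction in Theorem~\ref{thm:nonorientable} can also be seen in a critical point. Give the four terms (\ref{gadget}) infinite coupling, the limit being taken in finite volume. Then $\theta_4=0$ and $\theta_1=\theta_2=\theta_3\in\{0,\pi\}$, so the plaquette carries one Ising spin even in the $U(1)$ model.

In $d=3$, do this on every $12$-plaquette whose lowest corner has the form $(2i,2j,k)$, with link $4$ along the first axis. Freeze all links outside these plaquettes by infinite $c_1$ couplings. Two such plaquettes that are neighbors in direction $1$ or $3$ are joined by a plaquette containing one link of each in direction $2$, and two frozen links. Give one joining plaquette for each pair the coupling $K$, and set all remaining couplings to $0$.

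The $U(1)$ and $Z(2)$ models are now the same stack of square-lattice Ising models. Both order at $K=\frac12\ln(1+\sqrt2)$.

\section{Discussion}
\label{sec:discussion}

We have determined the optimal termwise form of the weakening found in Ref.~\cite{fm}, for each network in Table~1. On an orientable network, the whole loss of correlation on a single bond carries over to every correlation. On a non-orientable network of the form (\ref{standard}), strong couplings can lock the phases to a copy of $Z(2)$, and no loss is guaranteed.

The latter examples need couplings that differ from place to place. We have not determined the best comparison for the energy (\ref{energy}) in $d=3$ with uniform positive $c_1,c_2,c_3$ and fluctuating synapses. Theorem~\ref{thm:nonorientable} shows that an improvement of Ginibre's bound there must use a restriction on the couplings, such as their uniformity.

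We close with two problems.

\medskip\noindent
- Does (\ref{comparison}) hold with $g=f$ for the energy (\ref{energy}) with uniform nonnegative couplings?

\noindent
- For $O(N)$ spins with $N\ge3$ on a graph, is the two-point function bounded by that of the Ising model with the same single-bond correlations?

\begin{thebibliography}{99}
\bibitem{hopfield} J.~J.~Hopfield, Proc. Natl. Acad. Sci. USA {\bf 79} (1982) 2554.
\bibitem{matsui} T.~Matsui, \emph{Gauge symmetry and neural networks}, arXiv:cond-mat/0112463.
\bibitem{kms} M.~Kemuriyama, T.~Matsui and K.~Sakakibara, \emph{Gauged neural network: phase structure, learning, and associative memory}, arXiv:cond-mat/0203136.
\bibitem{fm} Y.~Fujita and T.~Matsui, \emph{Quantum gauged neural network: U(1) gauge theory}, arXiv:cond-mat/0207023.
\bibitem{ginibre} J.~Ginibre, Commun. Math. Phys. {\bf 16} (1970) 310.
\bibitem{mp} G.~Mack and V.~B.~Petkova, Ann. Phys. {\bf 123} (1979) 442.
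\bibitem{as} M.~Aizenman and B.~Simon, \emph{A comparison of plane rotor and Ising models}, Phys. Lett. A {\bf 76} (1980) 281.
\bibitem{blu} C.~Benassi, B.~Lees and D.~Ueltschi, \emph{Correlation inequalities for classical and quantum XY models}, arXiv:1611.06019.
\bibitem{plaga} F.~Plaga, \emph{Phase transitions in generalized XY models}, arXiv:2608.04972.
\bibitem{gln} H.~Grosse, C.~B.~Lang and H.~Nicolai, Phys. Lett. B {\bf 98} (1981) 69.
\bibitem{vb} H.~van Beijeren, Commun. Math. Phys. {\bf 40} (1975) 1.
\bibitem{lmy} J.~Leake and M.~Mohammadi Yekta, \emph{Log-concavity and approximate counting for totally unimodular polytopes}, arXiv:2609.39917.
\bibitem{ci} P.~Csikv\'ari and A.~Imolay, \emph{Covers, orientations and factors}, Electron. J. Combin. {\bf 27} (2020).
\bibitem{bl} H.~J.~Brascamp and E.~H.~Lieb, in \emph{Functional Integration and its Applications}, ed. A.~M.~Arthurs (Clarendon Press, 1975).
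\bibitem{ghs} R.~B.~Griffiths, C.~A.~Hurst and S.~Sherman, J. Math. Phys. {\bf 11} (1970) 790.
\bibitem{schrijver} A.~Schrijver, \emph{Theory of Linear and Integer Programming} (Wiley, 1986).
\bibitem{dhk} T.~K.~Dey, A.~N.~Hirani and B.~Krishnamoorthy, \emph{Optimal homologous cycles, total unimodularity, and linear programming}, arXiv:1001.0338.
\bibitem{abf} M.~Aizenman, D.~J.~Barsky and R.~Fern\'andez, J. Stat. Phys. {\bf 47} (1987) 343.
\bibitem{lieb} E.~H.~Lieb, Commun. Math. Phys. {\bf 77} (1980) 127.
\bibitem{grimmett} G.~Grimmett, \emph{The Random-Cluster Model} (Springer, 2006).
\bibitem{ab} M.~Aizenman and D.~J.~Barsky, Commun. Math. Phys. {\bf 108} (1987) 489.
\bibitem{gm} M.~G\"opfert and G.~Mack, Commun. Math. Phys. {\bf 82} (1982) 545.
\bibitem{tomar} T.~S.~Tomar, \emph{Area law for three-dimensional U(1) lattice gauge theory with the Wilson action at every coupling}, arXiv:2611.38488.
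\bibitem{mmp} A.~Messager, S.~Miracle-Sol\'e and C.-E.~Pfister, Commun. Math. Phys. {\bf 58} (1978) 19.
\end{thebibliography}
\end{document}
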